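\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Tmat}{\mathcal{T}_{\mathrm{mat}}}
\newcommand{\List}{\mathrm{List}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Att}{\mathsf{Att}}

\title{A Square-Root Trade-off for Dynamic Attention Maintenance\\ via Locally Decodable Codes}
\author{Claude}
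\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention is the operation that makes long inputs expensive for large language models. Van den Brand, Song and Zhou asked how fast its exact output can be maintained. Matrices $Q,K,V\in\R^{n\times d}$ with $d=O(n)$ are given, an update changes one entry of $K$ or $V$, and a query asks for one entry of the output. With query time $n^{\tau}$, for small $\tau$, their data structure has update time $n^{2-\tau+o(1)}$. The conjecture under which this was optimal has recently been refuted. The explicit bounds obtained since then still give update time $n^{2-O(\tau)}$, so the saving remains a fixed power of the query time.

We prove an upper bound and an unconditional lower bound.
\begin{itemize}
\item A deterministic data structure achieves worst-case query time $O(n^\tau)$ and amortized update time
\[
n^{2-\Omega(\sqrt{\tau}/\log(1/\tau))}.
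\]
With query time $O(\log^4n)$, its update time is $n^2/2^{\Omega(\sqrt{\log n/\log\log n})}$. The same bounds hold for dynamic matrix inverse over every field and, with randomization, for fully dynamic transitive closure.
\item If entries of $Q$ may also change, no such saving is possible. For $d=n$, every exact deterministic data structure on a real RAM needs $\Omega(n^2)$ update time or $\Omega(n)$ query time.
\end{itemize}
Our updates and queries do not call a fast matrix multiplication routine. They use a new bilinear identity, built from a locally decodable code, which lets many unrelated matrix products share one small table. The identity also preprocesses a product of an $n\times n^\delta$ matrix and an $n^\delta\times n$ matrix, for entry queries of cost $O(n^{\delta/4})$, in time $n^{2-\Omega(1/\log^2(1/\delta))}$. The previous explicit bounds were $n^{2-\Theta(\delta)}$.
\end{abstract}

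\section{Introduction}

Large language models are built from attention layers \cite{vsp17}. Such a layer compares every token with every other token and returns, for each token, a weighted average of value vectors. Under standard conjectures, evaluating it from scratch takes quadratic time in general \cite{as23,ghs25}. When the input changes a little at a time, one would rather repair the output than compute it again.

\begin{definition}[Static attention]
For $Q,K,V\in\R^{n\times d}$, put
\[
A:=\exp(QK^\top),\qquad D:=\diag(A\mathbf 1_n),\qquad \Att(Q,K,V):=D^{-1}AV,
\]
where $\exp$ acts on each entry.
\end{definition}

Van den Brand, Song and Zhou \cite{bsz24} introduced the dynamic version.

\begin{definition}[$\mathsf{ODAMV}(n,d)$, \cite{bsz24}]\label{def:odamv}
A data structure for $\mathsf{ODAMV}(n,d)$ offers these operations.
\begin{enumerate}
\item \textsc{Init}$(Q,K,V)$ receives the three matrices.
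\item \textsc{UpdateK}$(i,j,\Delta)$ and \textsc{UpdateV}$(i,j,\Delta)$ add $\Delta\in\R$ to $K_{i,j}$ and to $V_{i,j}$, respectively.
\item \textsc{Query}$(i,j)$ returns $\Att(Q,K,V)_{i,j}$ exactly.
\end{enumerate}
\end{definition}

One change to $K$ can alter all $nd$ outputs. For $d=n$, keeping the output explicitly therefore costs $\Theta(n^2)$ per update. The algorithm of \cite{bsz24} postpones $t$ updates, lets each query scan them, and then applies them together. For small $t$ this saves a factor of about $t$. They showed that this is optimal under the hinted matrix vector conjecture of \cite{bns19}.

Alman and Vassilevska Williams \cite{av26} have since refuted that conjecture for thin hints; see also \cite{maj26,anv27}. Combined with lazy updates, the explicit bounds in these papers raise the saving from $t$ to a larger constant power of $t$. One might expect that the original picture was right up to this constant, and that the true update time is $n^2/t^{\Theta(1)}$. With polylogarithmic query time, one would then have to rewrite essentially the whole output after every update.

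We show that the trade-off has a different shape. The saving can be as large as $2^{\sqrt{\log n\cdot\log t}}$, up to a factor $O(\log\log n)$ in the exponent.

\subsection{Our Results}

\begin{theorem}[Upper bound, informal version of Theorem~\ref{thm:main}]\label{thm:main_informal}
Let $d=O(n)$, and let $\tau$ be sufficiently small with $n^\tau\ge\log^4n$. There is a deterministic data structure for $\mathsf{ODAMV}(n,d)$ of size $O(n^2)$ in which
\begin{itemize}
\item \textsc{UpdateK} takes $n^{2-\Omega(\sqrt\tau/\log(1/\tau))}$ amortized time,
\item \textsc{UpdateV} takes $O(n)$ worst-case time, and
\item \textsc{Query} takes $O(n^\tau)$ worst-case time.
\end{itemize}
\end{theorem}

The parameter $\tau$ may depend on $n$. Table~\ref{tab:compare} shows the two main regimes.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
 & query time $n^\tau$, small $\tau$ & polylogarithmic query time\\
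\hline
\cite{bsz24} & $n^{2-\tau+o(1)}$ & $n^2/\log^{O(1)}n$\\
explicit bounds of \cite{av26,maj26} & $n^{2-\Theta(\tau)}$ & $n^2/\log^{O(1)}n$\\
Theorem~\ref{thm:main_informal} & $n^{2-\Omega(\sqrt\tau/\log(1/\tau))}$ & $n^2/2^{\Omega(\sqrt{\log n/\log\log n})}$\\
\hline
\end{tabular}
\caption{Amortized update time for dynamic attention with $d=n$.}\label{tab:compare}
\end{table}

The theorem comes from a data structure that maintains an arbitrary matrix under rank-one additions (Theorem~\ref{thm:rank_one}). This gives two further results.

\begin{corollary}[Informal version of Corollary~\ref{cor:inverse}]
The same update and query times hold for maintaining the inverse of a matrix under entry updates, and reachability in a directed graph under edge insertions and deletions.
\end{corollary}

\begin{theorem}[Thin products, informal version of Theorem~\ref{thm:thin}]
Let $r=n^\delta\ge\log^{32}n$, with $\delta$ sufficiently small. An $n\times r$ matrix and an $r\times n$ matrix can be preprocessed in time $n^{2-\Omega(1/\log^2(1/\delta))}$, after which any entry of their product is available in time $O(r^{1/4})$.
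\end{theorem}

The corresponding explicit bounds are $n^{2-0.063\delta}$ with query time $r^{0.437}$ \cite{av26}, and $n^{2-0.092\delta}$ with query time $r^{0.403}$ \cite{maj26}. Our saving barely depends on the inner dimension. It is $n^{\Omega(1/(\log\log n)^2)}$ even when $r$ is polylogarithmic.

The formal lower bound in \cite{bsz24} is stated for a version of the problem in which $Q$ may also be updated. For exact deterministic algorithms on a real RAM, that statement needs no conjecture.

\begin{theorem}[Lower bound, informal version of Theorem~\ref{thm:lower}]
Let $d=n$, and consider an exact deterministic real RAM data structure with arbitrary initialization time.
\begin{itemize}
\item If it supports updates to $Q$, it needs $\Omega(n^2)$ update time or $\Omega(n)$ query time.
\item If it supports updates to $K$, it needs $\Omega(n)$ update time or $\Omega(n)$ query time.
\end{itemize}
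\end{theorem}

Our upper bounds are asymptotic. We have not optimized the constants, and the improvement appears only for very small $\tau$ and $\delta$. We do not determine the optimal trade-off for updates to $K$. In particular, we leave open whether update time $n^{2-\Omega(1)}$ is compatible with query time $n^{o(1)}$.

\subsection{Related Work}

\paragraph{Static Attention Computation}
Alman and Song \cite{as23} showed that approximate attention in logarithmic dimension is almost linear for small entries and conditionally quadratic for larger ones. Gupta, Huang, Saha, Xu and Ye \cite{ghs25} studied large entries and other dimensions. Like \cite{bsz24}, we compute exactly and put no bound on the entries.

\paragraph{Dynamic Maintenance}
Postponing low-rank updates and applying them in batches is due to Demetrescu and Italiano \cite{di00} and Sankowski \cite{san04}. It was developed further in \cite{bns19}. For matrix inverse and transitive closure, Sankowski obtained $O(n^2)$ update time with constant query time. We use his reductions unchanged.

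\paragraph{Data Structures for Matrix Products}
The closest work is \cite{av26}. It showed that the entries of a thin product can be recovered from a subquadratic number of stored sums and a few products computed at query time. We take this idea from it. Its construction modifies Coppersmith's algorithm \cite{cop82}, which rests on an identity of Sch\"onhage \cite{sch81}. Majdoddin \cite{maj26} and Alman, Nogler and Vassilevska Williams \cite{anv27} extended the inner dimension to $n^{0.172}$ and $n^{0.5012}$. The latter paper also reports a simpler construction for thin products by Karingula and Lovett. We make no improvement for such large inner dimensions.

Our identity (Lemma~\ref{lem:identity}) is a relative of Sch\"onhage's: both sum products over a grid and subtract a low-rank correction. Placing several products in one group algebra is also the approach of \cite{cksu05}. There the products must not collide. Here they collide heavily, and we bound the rank of the collisions.

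\paragraph{Locally Decodable Codes}
Our encoding follows matching vector codes \cite{yek08,efr12,dgy11}, in which a codeword is a sum of characters and a decoder reads it along a line. The vectors come from sets with small pairwise intersections, as in \cite{nw94}. We also need most of what the decoder reads to be useful information. This corresponds to a high download rate in private information retrieval, where it is achieved by confining interference to a small subspace \cite{srr14,sj17}. We know of no earlier use of these codes for maintaining matrix products.

\paragraph{Algebraic Lower Bounds}
Our lower bound applies the incompressibility method of Frandsen, Hansen and Miltersen \cite{fhm01}, on a machine similar to that of Ben-Amram and Galil \cite{bg01}. Linear independence of exponentials has been used to bound the memory of exact attention, for example in \cite{hy26}. We use it to bound time.

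\paragraph{Roadmap}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:overview} describes the ideas. Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:lower} proves the lower bound.

\section{Preliminary}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and logarithms have base two. The all-ones vector is $\mathbf 1_n$, the $i$-th unit vector is $e_i$, and $\circ$ is the entrywise product. The cost of an $a\times b$ by $b\times c$ matrix product is $\Tmat(a,b,c)$. We identify $\Z_p$ with $\{0,\dots,p-1\}$.

An operation in the ground field $\F$, or on an $O(\log n)$-bit index, has unit cost. For attention, $\F=\R$ and $\exp$ also has unit cost, as in \cite{bsz24}.

Let $p$ be a prime different from the characteristic of $\F$. We compute in the commutative ring
\[
\cR:=\F[\zeta]/(1+\zeta+\dots+\zeta^{p-1}).
\]
Elements are stored in the basis $1,\zeta,\dots,\zeta^{p-2}$, so a ring operation costs $O(p^2)$. In this ring $\zeta^p=1$, and $p$ is invertible.

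\begin{fact}[Orthogonality]\label{fac:orth}
For $\eta\in\Z_p^k$, the sum $\sum_{z\in\Z_p^k}\zeta^{\ip{\eta}{z}}$ equals $p^k$ if $\eta=0$, and $0$ otherwise.
\end{fact}
\begin{proof}
The sum factors over the coordinates. A coordinate with $\eta_i\ne0$ contributes $1+\zeta+\dots+\zeta^{p-1}=0$.
\end{proof}

\begin{fact}[Parseval]\label{fac:parseval}
Let $B=p^k$ and $\phi,\psi:\Z_p^k\times\Z_p^k\to\cR^\ell$. Define, with opposite signs,
\begin{align*}
\wh\phi(\eta,\eta')&:=B^{-2}\sum_{z,z'}\phi(z,z')\,\zeta^{\ip{\eta}{z}-\ip{\eta'}{z'}},&
\wh\psi(\eta,\eta')&:=B^{-2}\sum_{z,z'}\psi(z,z')\,\zeta^{-\ip{\eta}{z}+\ip{\eta'}{z'}}.
\end{align*}
Then $\sum_{\eta,\eta'}\wh\phi(\eta,\eta')\wh\psi(\eta,\eta')^\top=B^{-2}\sum_{z,z'}\phi(z,z')\psi(z,z')^\top$.
\end{fact}
\begin{proof}
Expand the left side and apply Fact~\ref{fac:orth} to the sums over $\eta$ and $\eta'$.
\end{proof}

\section{Technique Overview}\label{sec:overview}

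\subsection{Algorithm}

\paragraph{Problem Formulation}
An update to $K$ changes one column of $A$. It therefore adds a rank-one matrix to $AV$, and the two factors can be found in $O(n)$ time. So it is enough to maintain a matrix under rank-one additions and entry queries.

\paragraph{Lazy Update with a Shared Table}
Cut the matrix into square tiles, and collect the tiles into bundles of $G$. We wait for about $B^2$ updates, where $B$ is much smaller than $G$. We then encode all left factors of a bundle into one function $\Phi$ on $W\times W$, for a finite group $W$. We encode the right factors into a function $\Psi$, and add the pointwise product of $\Phi$ and $\Psi$ to a table. This table is smaller than the bundle by a factor $G/B^2$.

A query sums the table over a $B\times B$ box whose direction depends on the queried tile. The sum is the wanted entry plus interference from the other $G-1$ tiles.

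\paragraph{Low-Rank Interference}
A small table cannot avoid interference, but we can make the interference simple. Expand $\Phi$ and $\Psi$ in the Fourier basis of the box. The foreign terms of $\Phi$ occupy only a small set $J$ of frequencies in the second coordinate. The foreign terms of $\Psi$ occupy only $J$ in the first coordinate. They meet only on $J\times J$. So the interference is a sum of $|J|^2$ rank-one terms, however large $G$ is.

\paragraph{The Code}
We need $G$ box directions and $G$ families of characters, such that each family fills the frequencies of its own boxes and falls into $J$ on all other boxes. Coordinate directions do this, but give only $G\le\log|W|$. That choice is the Hadamard code. We use indicator vectors of sets with small pairwise intersections instead. For a prime $p$ and an integer $k$, this gives
\[
B=p^k,\qquad |J|\le B/2^k,\qquad G=2^{\Theta(kp)},\qquad |W|=p^{O(kp)}.
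\]
Now $G$ is superpolynomial in $B$, while $|W|$ is nearly polynomial in $G$.

\paragraph{Re-compute}
The interference is itself a stream of rank-one updates, on smaller tiles, and it is $2^k$ times shorter than the original stream. We pass it to a second copy of the construction, then to a third, and so on. After $\Theta(p)$ levels it is so short that it can be applied directly.

A query reads one box per level, so its cost $t$ satisfies $\log t=\Theta(k\log p)$. Each level shrinks the tiles by a factor of about $|W|$, so we need $\log n=\Omega(kp^2\log p)$. We can thus take $p=\Theta(\sqrt{\log n/\log t})$, and the saving is $2^{\Omega(kp)}$. This is where the square root comes from.

\subsection{Hardness}

Set one entry of $Q$ to a real number $z$, and read one row of the output. As $z$ varies over an interval, the answers determine all of $V$. On a small enough open set of inputs, however, the machine reads the same registers for every $z$. These registers then encode $nd$ real numbers continuously and injectively, so there must be at least $nd$ of them.

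\section{Main Upper Bound}\label{sec:upper}

Section~\ref{sec:code} builds the code, and Section~\ref{sec:identity} proves the identity. Sections~\ref{sec:init}, \ref{sec:update} and~\ref{sec:query} analyze the operations. Section~\ref{sec:together} chooses the parameters, and Section~\ref{sec:apps} gives the other applications.

For a query budget $t$ with $\log^4n\le t\le n^{2^{-24}}$, put
\[
\tau:=\frac{\log t}{\log n},\qquad U(n,t):=n^{\,2-\sqrt\tau/(512\log(1/\tau))}.
\]

\begin{theorem}[Main algorithm, formal version of Theorem~\ref{thm:main_informal}]\label{thm:main}
Let $d=O(n)$ and $\log^4n\le t\le n^{2^{-24}}$. There is a deterministic data structure for $\mathsf{ODAMV}(n,d)$ of size $O(n^2)$ with the following costs.
\begin{itemize}
\item \textsc{Init} takes $O(\Tmat(n,n,n))$ time.
\item \textsc{UpdateK} takes $O(U(n,t))$ amortized time.
\item \textsc{UpdateV} takes $O(n)$ worst-case time.
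\item \textsc{Query} takes $O(t)$ worst-case time.
\end{itemize}
\end{theorem}

Note that $U(n,\log^4n)=n^2/2^{\Omega(\sqrt{\log n/\log\log n})}$. The main work is the following theorem.

\begin{theorem}[Rank-one maintenance]\label{thm:rank_one}
Let $\F$ be any field and let $\log^4n\le t\le n^{2^{-24}}$. A deterministic data structure maintains a matrix $X\in\F^{n\times n}$, initially zero, with $O(n^2)$ space and initialization time. It performs $X\gets X+xy^\top$, for any $x,y\in\F^n$, in $O(U(n,t))$ amortized time. It returns any entry of $X$ in $O(t)$ worst-case time.
\end{theorem}

Until Section~\ref{sec:together}, fix a prime $p\ge512$ different from the characteristic of $\F$, and an integer $k\ge2$. Put
\[
W:=\Z_p^{64kp},\qquad B:=p^k,\qquad L:=|W|/B,\qquad G:=2^{\lceil kp/8\rceil}.
\]
Since $3\log p\le p/16$ for $p\ge512$, we have
\begin{equation}\label{eq:slack}
\frac{p^2B^2}{G}\le\frac{p^{3k}}{2^{kp/8}}\le2^{-kp/16}.
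\end{equation}

\subsection{The Code}\label{sec:code}

\begin{lemma}[Decoding family]\label{lem:code}
There are a partition $\Z_p^k=S\sqcup J$, injective linear maps $P_g:\Z_p^k\to W$, and vectors $u_{g,s}\in W$, for $g\in[G]$ and $s\in S$, with these properties.
\begin{itemize}
\item Part 1. $P_g^\top u_{g,s}=s$.
\item Part 2. $P_g^\top u_{g',s}\in J$ whenever $g'\ne g$.
\item Part 3. $|S|\ge B/2$ and $|J|^2\le2^{-k}|S|^2$.
\end{itemize}
They can be constructed deterministically in $O(|W|)$ time.
\end{lemma}

\begin{proof}
Let $\nu=kp$ and $\gamma=\lceil\nu/8\rceil$. The fraction of words in $[64]^{k\times p}$ that agree with a given word in at least $\gamma$ positions is at most
\[
\binom{\nu}{\gamma}64^{-\gamma}\le\Big(\frac{3\nu}{64\gamma}\Big)^\gamma\le2^{-\gamma}.
\]
A greedy scan therefore finds $G=2^\gamma$ words $c_1,\dots,c_G$, any two of which agree in fewer than $kp/8$ positions. The scan costs $O(64^\nu G\nu)=O(|W|)$.

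Index the coordinates of $W$ by $[k]\times[p]\times[64]$. For $i\in[k]$, let the $i$-th column of $P_g$ be the indicator vector of
\[
\{(i,j,c_g(i,j)):j\in[p]\}.
\]
These columns have disjoint nonempty supports, so $P_g$ is injective. Let $u_{g,s}$ be the indicator vector of
\[
\{(i,j,c_g(i,j)):i\in[k],\ 1\le j\le s_i\}.
\]
Finally, with the sum taken over the integers, let
\[
J:=\Big\{\eta\in\{0,\dots,p-1\}^k:\sum_i\eta_i\le kp/8\Big\},\qquad S:=\Z_p^k\setminus J.
\]

{\bf Parts 1 and 2.} Over the integers,
\[
(P_g^\top u_{g',s})_i=\big|\{1\le j\le s_i:c_g(i,j)=c_{g'}(i,j)\}\big|.
\]
This is at most $p-1$, so reduction modulo $p$ does not change it. For $g'=g$ it equals $s_i$. For $g'\ne g$, its sum over $i$ is at most the number of agreements between $c_g$ and $c_{g'}$, which is below $kp/8$.

{\bf Part 3.} Counting nonnegative integer vectors of bounded sum gives
\[
|J|\le\binom{\lfloor kp/8\rfloor+k}{k}\le\big(3(p/8+1)\big)^k\le(p/2)^k=2^{-k}B.
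\]
Hence $|S|\ge B/2$ and $|J|/|S|\le1/(2^k-1)$. For $k\ge2$ we have $(2^k-1)^2\ge2^k$.
\end{proof}

The image of $P_g$ has $L$ cosets in $W$. Fix representatives $a_{g,1},\dots,a_{g,L}$. For $a\in W$, write $[a]_g$ for the number in $[L]$ of the coset containing $a$.

\subsection{The Identity}\label{sec:identity}

Suppose we are given arbitrary vectors
\[
x^{s,s'}_{g,\alpha},\ y^{s,s'}_{g,\alpha}\in\cR^\ell\qquad(g\in[G],\ \alpha\in[L],\ s,s'\in S).
\]
Encode all of them into two functions $\Phi,\Psi:W\times W\to\cR^\ell$:
\begin{equation}\label{eq:encode}
\begin{aligned}
\Phi(a,b)&:=\sum_{g\in[G]}\ \sum_{s,s'\in S}x^{s,s'}_{g,[a]_g}\ \zeta^{-\ip{u_{g,s}}{a}+\ip{u_{g,s'}}{b}},\\
\Psi(a,b)&:=\sum_{g\in[G]}\ \sum_{s,s'\in S}y^{s,s'}_{g,[b]_g}\ \zeta^{\ip{u_{g,s}}{a}-\ip{u_{g,s'}}{b}}.
\end{aligned}
\end{equation}
The \emph{box} of a triple $(g,\alpha,\beta)\in[G]\times[L]\times[L]$ is
\[
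\mathrm{Box}(g,\alpha,\beta):=\{(a_{g,\alpha}+P_gz,\ a_{g,\beta}+P_gz'):z,z'\in\Z_p^k\}.
\]
It has $B^2$ points. Restricted to it, $\Phi$ and $\Psi$ are functions $\phi$ and $\psi$ of $(z,z')$. Let $\wh\Phi_{g,\alpha,\beta}$ and $\wh\Psi_{g,\alpha,\beta}$ be their transforms from Fact~\ref{fac:parseval}.

\begin{lemma}[Sharing identity]\label{lem:identity}
For every $g\in[G]$ and $\alpha,\beta\in[L]$,
\begin{align*}
\sum_{s,s'\in S}x^{s,s'}_{g,\alpha}\big(y^{s,s'}_{g,\beta}\big)^\top
={}&B^{-2}\sum_{(a,b)\in\mathrm{Box}(g,\alpha,\beta)}\Phi(a,b)\Psi(a,b)^\top\\
&-\sum_{\eta,\eta'\in J}\wh\Phi_{g,\alpha,\beta}(\eta,\eta')\,\wh\Psi_{g,\alpha,\beta}(\eta,\eta')^\top.
\end{align*}
\end{lemma}

\begin{proof}
Fix $(g,\alpha,\beta)$ and drop it from the subscripts of the transforms. Substitute $a=a_{g,\alpha}+P_gz$ and $b=a_{g,\beta}+P_gz'$ in Eq.~\eqref{eq:encode}. We find the frequencies to which each summand $(g',s,s')$ contributes.

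{\bf Summands with $g'=g$.} On the box, $[a]_g=\alpha$ and $[b]_g=\beta$. Put $\theta=-\ip{u_{g,s}}{a_{g,\alpha}}+\ip{u_{g,s'}}{a_{g,\beta}}$. By Part 1 of Lemma~\ref{lem:code}, the summands of $\Phi$ and $\Psi$ are
\[
\zeta^{\theta}x^{s,s'}_{g,\alpha}\,\zeta^{-\ip{s}{z}+\ip{s'}{z'}}
\qquad\text{and}\qquad
\zeta^{-\theta}y^{s,s'}_{g,\beta}\,\zeta^{\ip{s}{z}-\ip{s'}{z'}}.
\]
By Fact~\ref{fac:orth}, they contribute $\zeta^\theta x^{s,s'}_{g,\alpha}$ to $\wh\Phi(s,s')$ and $\zeta^{-\theta}y^{s,s'}_{g,\beta}$ to $\wh\Psi(s,s')$. They contribute nothing elsewhere.

{\bf Summands with $g'\ne g$.} The vector $x^{s,s'}_{g',[a]_{g'}}$ may depend on $z$, but it does not depend on $z'$. So the summand of $\Phi$ is a function of $z$ alone, multiplied by
\[
\zeta^{\ip{P_g^\top u_{g',s'}}{z'}}.
\]
It contributes to $\wh\Phi(\eta,\eta')$ only if $\eta'=P_g^\top u_{g',s'}$, and this vector lies in $J$ by Part 2. Likewise, the summand of $\Psi$ is a function of $z'$ alone, multiplied by $\zeta^{\ip{P_g^\top u_{g',s}}{z}}$. It contributes to $\wh\Psi(\eta,\eta')$ only if $\eta\in J$.

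{\bf Conclusion.} The two cases give the following.
\begin{itemize}
\item If $(\eta,\eta')\in J\times S$, then $\wh\Phi(\eta,\eta')=0$.
\item If $(\eta,\eta')\in S\times J$, then $\wh\Psi(\eta,\eta')=0$.
\item If $(\eta,\eta')=(s,s')\in S\times S$, only the summand $(g,s,s')$ contributes. The factors $\zeta^{\pm\theta}$ cancel, so $\wh\Phi(s,s')\wh\Psi(s,s')^\top=x^{s,s'}_{g,\alpha}(y^{s,s'}_{g,\beta})^\top$.
\end{itemize}
Apply Fact~\ref{fac:parseval} and move the terms indexed by $J\times J$ to the other side.
\end{proof}

\subsection{Initialization}\label{sec:init}

The data structure has levels $0,1,\dots,m$. We assume
\begin{equation}\label{eq:room}
1\le m\le p\qquad\text{and}\qquad|W|^{m+1}\le n.
\end{equation}
Pad the matrix with zeros so that $GL^m$ divides $n$. This at most doubles $n$. Put $n_h:=n/(GL^h)$. Since $|W|\ge G^2B^2$,
\begin{equation}\label{eq:tile}
n_h\ge n_m\ge|W|/G\ge GB^2\qquad(0\le h\le m).
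\end{equation}

An \emph{$h$-tile} is one of the $G^2L^{2h}$ blocks of side $n_h$ in the regular partition of the $n\times n$ grid. An \emph{$h$-update} is a matrix in $\cR^{n\times n}$ whose restriction to each $h$-tile has the form $xy^\top$. It is represented by these factors, which take $2n^2/n_h$ ring elements in total. Factors on different tiles need not be related. An ordinary rank-one matrix is a $0$-update.

For each $h<m$, partition the $h$-tiles into \emph{bundles} of $G$ consecutive tiles in row-major order. Each $h$-tile is an $L\times L$ array of $(h+1)$-tiles. We name an $(h+1)$-tile by $(c,g,\alpha,\beta)$: it is block $(\alpha,\beta)$ of the $g$-th tile in bundle $c$.

Level $h<m$ stores
\begin{itemize}
\item a list $\List_h$ of pending $h$-updates, which has fewer than $|S|^2$ members between operations, and
\item a matrix $T_{h,c}(a,b)\in\cR^{n_{h+1}\times n_{h+1}}$ for every bundle $c$ and all $a,b\in W$.
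\end{itemize}
Level $m$ stores a matrix $Z\in\F^{n\times n}$. At the start, all lists are empty and all matrices are zero. Algorithm~\ref{alg:cascade} gives the operations. In it, $\mathrm{const}(\cdot)$ takes the coefficient of $1$ in each ring element.

\begin{algorithm}[!ht]
\caption{Rank-one maintenance}\label{alg:cascade}
\begin{algorithmic}[1]
\State {\bf data structure} \textsc{Cascade} \Comment{Theorem~\ref{thm:rank_one}}
\Procedure{Update}{$h,E$} \Comment{$E$ is an $h$-update; the user calls this with $h=0$}
  \If{$h=m$}
    \State $Z\gets Z+\mathrm{const}(E)$
  \Else
    \State Append $E$ to $\List_h$
    \State {\bf if} $|\List_h|=|S|^2$ {\bf then} \textsc{Recompute}$(h)$
  \EndIf
\EndProcedure
\Procedure{Recompute}{$h$} \Comment{Lemmas~\ref{lem:invariant} and~\ref{lem:recompute}}
  \State Index the members of $\List_h$ by the pairs $(s,s')\in S^2$
  \For{each bundle $c$}
    \State Cut the factors of member $(s,s')$ on tile $g$ into $L$ pieces each: $x^{s,s'}_{g,\alpha}$ and $y^{s,s'}_{g,\beta}$
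    \State Compute $\Phi^c$ and $\Psi^c$ by Eq.~\eqref{eq:encode}, with $\ell=n_{h+1}$
    \State $T_{h,c}(a,b)\gets T_{h,c}(a,b)+\Phi^c(a,b)\Psi^c(a,b)^\top$ for all $a,b\in W$
  \EndFor
  \State Empty $\List_h$
  \For{$(\eta,\eta')\in J^2$}
    \State Let $E$ have factors $-\wh\Phi^c_{g,\alpha,\beta}(\eta,\eta')$ and $\wh\Psi^c_{g,\alpha,\beta}(\eta,\eta')$ on each tile $(c,g,\alpha,\beta)$
    \State \textsc{Update}$(h+1,E)$
  \EndFor
\EndProcedure
\Procedure{Query}{$i,j$} \Comment{Lemma~\ref{lem:query}; $Y_h$ is defined in Eq.~\eqref{eq:Y}}
  \State \Return $Z_{i,j}+\mathrm{const}\big(\sum_{h<m}\big((Y_h)_{i,j}+\sum_{E\in\List_h}E_{i,j}\big)\big)$
\EndProcedure
\State {\bf end data structure}
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Init]\label{lem:init}
Apart from the matrix $Z$, the data structure takes $O(n^22^{-kp/16})$ space and initialization time.
\end{lemma}
\begin{proof}
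A bundle at level $h$ covers $GL^2n_{h+1}^2$ positions of the grid. Its tables have $|W|^2n_{h+1}^2=B^2L^2n_{h+1}^2$ entries. So the tables of one level hold $n^2B^2/G$ ring elements. By Eq.~\eqref{eq:tile}, its list holds at most $2n^2B^2/n_h\le2n^2/G$ ring elements. There are $m\le p$ such levels, and a ring element takes fewer than $p$ field elements. The total is $O(p^2n^2B^2/G)$, and Eq.~\eqref{eq:slack} applies.

We also tabulate the values $[a]_g$, $\ip{u_{g,s}}{a}$, $a_{g,\alpha}+P_gz$ and $\ip{\eta}{z}$, with points of $W$ stored as indices. Together with Lemma~\ref{lem:code}, this takes $O(|W|^2)=O(n)$ time. Afterwards, each index computation takes constant time.
\end{proof}

\subsection{Update and Re-compute}\label{sec:update}

Let $X_h$ be the sum of all $h$-updates that level $h$ has received. Thus $X_0$ is the maintained matrix $X$, and $Z=\mathrm{const}(X_m)$. For $h<m$, let $Y_h\in\cR^{n\times n}$ be the matrix whose restriction to the tile $(c,g,\alpha,\beta)$ is
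\begin{equation}\label{eq:Y}
B^{-2}\sum_{(a,b)\in\mathrm{Box}(g,\alpha,\beta)}T_{h,c}(a,b).
\end{equation}
The matrix $Y_h$ is never stored.

\begin{lemma}[Correctness of \textsc{Recompute}]\label{lem:invariant}
After every operation, for every $h<m$,
\[
X_h=\sum_{E\in\List_h}E+Y_h+X_{h+1}.
\]
\end{lemma}
\begin{proof}
Both sides start at zero, and appending an update changes them equally. Consider a call to \textsc{Recompute}$(h)$, restricted to one tile $(c,g,\alpha,\beta)$. The sum of the list loses the left side of Lemma~\ref{lem:identity}. The matrix $Y_h$ gains the box sum in that lemma. The matrix $X_{h+1}$ gains the sum over $J\times J$, including its minus sign. By the lemma, these changes cancel. Calls to \textsc{Recompute} at other levels affect this equation only by appending updates to $\List_h$.
\end{proof}

\begin{lemma}[Running time of \textsc{Recompute}]\label{lem:recompute}
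Excluding its calls to \textsc{Update}, the procedure \textsc{Recompute}$(h)$ uses $O(n^2B^2/G)$ ring operations and ring elements of working space.
\end{lemma}
\begin{proof}
Write $\ell=n_{h+1}$. There are $n^2/\ell^2$ tiles $(c,g,\alpha,\beta)$ and $n^2B^2/(G\ell^2)$ triples $(c,a,b)$.
\begin{itemize}
\item Evaluating Eq.~\eqref{eq:encode} directly costs $O(GB^2\ell)$ per triple, and $O(n^2B^4/\ell)$ in total.
\item Adding to the tables costs $O(\ell^2)$ per triple, and $O(n^2B^2/G)$ in total.
\item Evaluating the transforms directly costs $O(|J|^2B^2\ell)$ per tile, and $O(n^2B^4/\ell)$ in total.
\end{itemize}
The new updates are kept as factors and are not multiplied out. By Eq.~\eqref{eq:tile}, $B^4/\ell\le B^2/G$.
\end{proof}

\begin{lemma}[Running time of \textsc{Update}]\label{lem:update}
During the first $r$ rank-one additions, level $m$ receives at most $r2^{-km}$ updates, each of cost $O(p^2n^2)$. All other work takes $O(rn^22^{-kp/16})$ time.
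\end{lemma}
\begin{proof}
Let $r_h$ be the number of updates received by level $h$, so $r_0=r$. A level $h<m$ calls \textsc{Recompute} exactly $\lfloor r_h/|S|^2\rfloor$ times, and each call passes on $|J|^2$ updates. By Part 3 of Lemma~\ref{lem:code}, $r_{h+1}\le2^{-k}r_h$. This proves the claim about level $m$.

The total number of calls to \textsc{Recompute} is at most $\sum_{h<m}4r_h/B^2=O(r/B^2)$. By Lemma~\ref{lem:recompute}, they use $O(rn^2/G)$ ring operations. Writing each input as a $0$-update takes $O(n^2/n_0)=O(n^2/G)$ more. The time is therefore $O(rp^2n^2/G)$, and Eq.~\eqref{eq:slack} applies.
\end{proof}

\subsection{Query}\label{sec:query}

\begin{lemma}[Correctness and running time of \textsc{Query}]\label{lem:query}
The procedure \textsc{Query}$(i,j)$ returns $X_{i,j}$ in $O(p^{4k})$ time.
\end{lemma}
\begin{proof}
Summing Lemma~\ref{lem:invariant} over the levels gives
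\[
X=X_m+\sum_{h<m}\Big(Y_h+\sum_{E\in\List_h}E\Big).
\]
The map $\mathrm{const}$ is additive and fixes $X$, so the returned value is $X_{i,j}$.

At one level, $(Y_h)_{i,j}$ needs one entry from each of the $B^2$ tables in Eq.~\eqref{eq:Y}. Each of the fewer than $B^2$ pending updates needs one multiplication. The total time is $O(mB^2p^2)=O(p^{2k+3})=O(p^{4k})$.
\end{proof}

\subsection{Putting It Together}\label{sec:together}

By Bertrand's postulate, every interval $(\lambda/4,\lambda]$ with $\lambda\ge4$ contains two primes. One of them differs from the characteristic of $\F$.

\begin{proof}[Proof of Theorem~\ref{thm:rank_one}]
Choose such a prime, and the other parameters, as
\[
\frac1{8\sqrt\tau}<p\le\frac1{2\sqrt\tau},\qquad
k=\Big\lfloor\frac{\log t}{4\log p}\Big\rfloor,\qquad
m=\lceil p/8\rceil.
\]
Since $\tau\le2^{-24}$, we have $p>512$. Since $p^2\le1/\tau\le\log n$, we have $p^8\le t$, and so $k\ge2$. Also $m+1\le p/4$ and $p^{4k}\le t$. Hence
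\[
|W|^{m+1}\le p^{16kp^2}\le t^{4p^2}\le t^{1/\tau}=n,
\]
and Eq.~\eqref{eq:room} holds.

Lemma~\ref{lem:init} gives the space and initialization bounds, and Lemma~\ref{lem:query} gives query time $O(t)$. We have $p^22^{-km}\le p^22^{-kp/8}\le2^{-kp/16}$. So Lemma~\ref{lem:update} gives amortized update time $O(n^22^{-kp/16})$. Finally, $\log p\le\frac12\log(1/\tau)$ implies
\[
k\ge\frac{\log t}{8\log p}\ge\frac{\tau\log n}{4\log(1/\tau)},
\qquad\text{and so}\qquad
\frac{kp}{16}\ge\frac{\sqrt\tau\,\log n}{512\log(1/\tau)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Store $Q,K,V,A$ and the diagonal of $D$ explicitly. Represent $AV$ as $C+X$, where $C$ is explicit and $X$ is kept by Theorem~\ref{thm:rank_one}. Since $d=O(n)$, the columns of $X$ fit into $O(1)$ square instances. \textsc{Init} computes $A$, $D$ and $C=AV$, and sets $X=0$.

\textsc{UpdateK}$(i,j,\Delta)$ changes only column $i$ of $A$. The change is
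\[
x=A_{*,i}\circ\big(\exp(\Delta\,Q_{*,j})-\mathbf 1_n\big).
\]
We update $K_{i,j}$, and add $x$ to that column and to the diagonal of $D$, in $O(n)$ time. The product $AV$ changes by the rank-one matrix $xV_{i,*}$, with the current $V$. We add this matrix to $X$.

\textsc{UpdateV}$(i,j,\Delta)$ changes column $j$ of $AV$ by $\Delta A_{*,i}$, with the current $A$. We add this vector to column $j$ of $C$ and update $V_{i,j}$, in $O(n)$ time.

Both operations preserve $AV=C+X$. So \textsc{Query}$(i,j)$ returns $(C_{i,j}+X_{i,j})/D_{i,i}$.
\end{proof}

\subsection{Further Applications}\label{sec:apps}

\begin{corollary}[Matrix inverse and transitive closure]\label{cor:inverse}
Let $\log^4n\le t\le n^{2^{-24}}$. After polynomial initialization, both problems below have amortized update time $O(U(n,t))$ and worst-case query time $O(t)$.
\begin{itemize}
\item Part 1. Return entries of $M^{-1}$, where $M\in\F^{n\times n}$ undergoes entry updates and stays invertible. The algorithm is deterministic.
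\item Part 2. Answer reachability queries in an $n$-vertex directed graph under edge insertions and deletions. On any fixed sequence of polynomially many operations, all answers are correct with high probability.
\end{itemize}
\end{corollary}
\begin{proof}
{\bf Part 1.} Store the initial inverse explicitly, and keep the change in the inverse by Theorem~\ref{thm:rank_one}. By the Sherman--Morrison formula,
\[
(M+\Delta e_ie_j^\top)^{-1}=M^{-1}-\frac{\Delta\,(M^{-1}e_i)(e_j^\top M^{-1})}{1+\Delta(M^{-1})_{j,i}}.
\]
An update thus needs $2n$ queries and one rank-one addition, and $nt=O(U(n,t))$.

{\bf Part 2.} Let $H$ be the adjacency matrix with independent random edge weights from a prime field of sufficiently large polynomial size. Sankowski \cite{san04} shows that, with high probability, $I-H$ is invertible and entry $(u,v)$ of its inverse is nonzero exactly when $u$ reaches $v$. Apply Part 1 to $I-H$ and take a union bound over the sequence.
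\end{proof}

For a fixed number of updates, far fewer levels are needed. Each level can then use a larger code.

\begin{theorem}[Thin products]\label{thm:thin}
There are constants $c_0,\delta_0>0$ such that the following holds over every field $\F$. Let $r=n^\delta$ with $\log^{32}n\le r\le n^{\delta_0}$. Matrices $M_1\in\F^{n\times r}$ and $M_2\in\F^{r\times n}$ can be preprocessed deterministically in time and space $O(n^{2-c_0/\log^2(1/\delta)})$. Afterwards, any entry of $M_1M_2$ can be returned in $O(r^{1/4})$ time.
\end{theorem}
\begin{proof}
Put $\lambda=1/(132\,\delta\log(1/\delta))$. Choose a prime $p\in(\lambda/4,\lambda]$ different from the characteristic, and let
\[
k=\Big\lfloor\frac{\log r}{16\log p}\Big\rfloor,\qquad m=\lceil32\log p\rceil.
\]
If $\delta_0$ is small enough, then $p\ge512$. It follows that $m\le p$ and $m+1\le33\log p$. Since $p\le1/\delta\le\log n$, we have $p^{32}\le r$. Hence $k\ge2$ and $k>\log r/(32\log p)$. Moreover,
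\[
|W|^{m+1}=p^{64kp(m+1)}\le r^{132\,p\log p}\le r^{1/\delta}=n.
\]

Feed the $r$ rank-one terms of $M_1M_2$ to Algorithm~\ref{alg:cascade}. Since $km>\log r$, Lemma~\ref{lem:update} shows that no update reaches level $m$. So $Z=0$, and we do not allocate it. By Lemmas~\ref{lem:init} and~\ref{lem:update}, the time and space are $O(n^{2+\delta}2^{-kp/16})$. Here
\[
kp\ge\frac{\delta\log n}{32\log(1/\delta)}\cdot\frac\lambda4=\Omega\Big(\frac{\log n}{\log^2(1/\delta)}\Big).
\]
For small enough $\delta_0$, this saving absorbs the factor $n^\delta$. By Lemma~\ref{lem:query}, a query takes $O(p^{4k})=O(r^{1/4})$ time.
\end{proof}

\begin{remark}
In the hinted matrix vector problem used in \cite{bsz24}, a hint with $n^\tau$ nonzero entries specifies a sum of $n^\tau$ Boolean rank-one matrices, and one column of the sum is then requested. For small $\tau$, apply Theorem~\ref{thm:thin} over a prime field with more than $n^\tau$ elements. The hint is processed in time $n^{2-\Omega(1/\log^2(1/\tau))}$, and the column is returned in time $O(n^{1+\tau/4})$.
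\end{remark}

\section{Main Lower Bound}\label{sec:lower}

Section~\ref{sec:model} defines the machine. Section~\ref{sec:incompress} proves a form of the incompressibility argument of \cite{fhm01} that allows amortization. Section~\ref{sec:lower_att} applies it to attention.

\subsection{The Model}\label{sec:model}

\begin{definition}[Real RAM data structure]\label{def:ram}
The machine is deterministic. It has integer registers, used for addresses and control, and real registers. Besides the usual integer instructions, one step may
\begin{itemize}
\item apply a continuous function, possibly partial, to at most two real registers and store the result,
\item compare two real registers, or round one down to an integer, or
\item output a real register.
\end{itemize}
The arguments of an operation are placed in registers when that operation begins. The data structure has \emph{amortized times $t_u$ and $t_q$} if initialization, $a$ updates and $b$ queries always take at most $T_0+at_u+bt_q$ steps in total. Here $T_0$ is any finite function of $n$ and $d$.
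\end{definition}

This model contains the algorithm of \cite{bsz24} and that of Theorem~\ref{thm:main}. We require exact answers on all real inputs. The bounds below say nothing about inputs of bounded precision.

\subsection{Incompressibility}\label{sec:incompress}

Consider a family of initial instances that depends continuously on $\xi\in\R^N$. A \emph{round} with parameter $z\in\R^a$ sets $a$ fixed entries to $z_1,\dots,z_a$, and then asks $b$ fixed queries. We assume that these $a$ entries are initially zero. The answers in a round depend only on $\xi$ and on the parameter of that round. Call them $F(\xi,z)$.

\begin{lemma}\label{lem:incompress}
Suppose that, for every nonempty open set $\mathcal O\subseteq\R^a$, the restriction of $F(\xi,\cdot)$ to $\mathcal O$ determines $\xi$. Then $at_u+bt_q\ge N/2$.
\end{lemma}
\begin{proof}
Run $R$ rounds with parameters $z^1,\dots,z^R$. We first find a nonempty open set of inputs $(\xi,z^1,\dots,z^R)$ on which, at every step, the control state and integer registers are constant and the real registers are continuous.

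We do this one step at a time. Only comparisons and roundings need attention. A continuous function on a nonempty open set either vanishes identically or has a constant nonzero sign on a nonempty open subset. Likewise, it either takes a non-integer value, near which its floor is constant, or is integer valued and hence locally constant. The number of steps is bounded, so we shrink the set finitely often. Shrink it once more to a product of open boxes.

On this product, some fixed round takes $\sigma\le at_u+bt_q+T_0/R$ steps. It reads a fixed set of at most $2\sigma$ real registers. Fix the parameters of all other rounds, and let $\mathcal O$ be the box of this round's parameter $z$. Let $\Gamma(\xi)$ list the contents of those registers just before the round. The map $\Gamma$ is continuous and does not depend on $z$.

The arguments of the round's operations do not depend on $\xi$. Its answers are therefore determined by $\Gamma(\xi)$ and $z$. If $\Gamma(\xi)=\Gamma(\xi')$, then $F(\xi,\cdot)$ and $F(\xi',\cdot)$ agree on $\mathcal O$, and so $\xi=\xi'$.

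Thus $\Gamma$ is a continuous injection from a nonempty open subset of $\R^N$ into $\R^{2\sigma}$. By Brouwer's invariance of domain, such a map exists only if $2\sigma\ge N$. Let $R\to\infty$.
\end{proof}

\subsection{Updates to Queries and Keys}\label{sec:lower_att}

\begin{theorem}[Main lower bound]\label{thm:lower}
Consider a data structure as in Definition~\ref{def:ram} that returns entries of $\Att(Q,K,V)$ exactly.
\begin{itemize}
\item Part 1. If it supports entry updates to $Q$, then $t_u+d\,t_q\ge nd/2$.
\item Part 2. If it supports entry updates to $K$ and $d\ge n$, then $t_u+t_q\ge(n-1)/2$.
\end{itemize}
\end{theorem}
\begin{proof}
{\bf Part 1.} Start with $Q=0$. Let $K_{i,1}=i$ for $i\in[n]$, and let the other entries of $K$ be zero. Take $\xi=V\in\R^{n\times d}$. A round sets $Q_{1,1}=z$ and queries $(1,j)$ for every $j\in[d]$. The $j$-th answer is
\[
\frac{\sum_{i=1}^nV_{i,j}\exp(z)^i}{\sum_{i=1}^n\exp(z)^i}.
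\]
The denominator does not depend on $V$, and the numerator is a polynomial in $\exp(z)$. Its values on an interval determine its coefficients. Apply Lemma~\ref{lem:incompress} with $a=1$, $b=d$ and $N=nd$.

{\bf Part 2.} Start with $K=0$. Let $V_{1,1}=1$, and let the other entries of $V$ be zero. Let $\xi$ consist of the entries $Q_{i,j}$ with $i\in[n]$ and $2\le j\le n$, and let the other entries of $Q$ be zero. A round sets $K_{j,j}=z_j$ for $2\le j\le n$ and queries $(i,1)$ for every $i\in[n]$. The reciprocal of the $i$-th answer is
\[
1+\sum_{j=2}^n\exp(Q_{i,j}z_j).
\]
This function is analytic, so its values on an open set determine it. Its partial derivatives at $z=0$ are the numbers $Q_{i,j}$. Lemma~\ref{lem:incompress} now gives $(n-1)t_u+nt_q\ge n(n-1)/2$.
\end{proof}

\begin{remark}
Part 1 is tight in the following sense. Under updates to all three matrices, maintaining $A$ and $D$ gives $O(n)$ update and query time. Maintaining $AV$ as well gives $O(nd)$ update time and $O(1)$ query time. Part 1 shows that query time $n/4$ already forces update time $nd/4$. So the restriction of Theorem~\ref{thm:main} to updates of $K$ and $V$ is necessary in this model.
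\end{remark}

\end{document}
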